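\documentclass[preprint,3p,authoryear,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\expec}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\begin{frontmatter}

\title{Short proofs of two theorems on the maximum and the near-maxima of the Gaussian random assignment field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Summing the entries of an $n \times n$ matrix of independent standard Gaussian variables along each permutation, and dividing by $\sqrt{n}$, gives the Gaussian random assignment field.
Mordant and Segers showed that its expected maximum is asymptotic to $\sqrt{2 \log(n!)}$, and they bounded the expected logarithm of the number of near-maximal assignments.
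Both theorems are given short, self-contained proofs, with explicit constants for all $n \ge 2$.
The first follows from the probability that the large entries of the matrix form exactly a permutation.
The second follows from a single shift of the Gaussian density, which replaces the general theorem of Chatterjee on which the original proof rests.
The only auxiliary result is the textbook concentration inequality for a Gaussian maximum, whose short proof is included.
\end{abstract}

\begin{keyword}
Change of measure \sep
concentration \sep
Gaussian random field \sep
near maximal set \sep
random assignment
\end{keyword}

\end{frontmatter}

\section{Introduction: two theorems on the Gaussian random assignment field}

In the assignment problem, one selects $n$ entries of an $n \times n$ matrix, one in each row and each column, so as to optimize their sum.
Such a selection is an element of $\Sn$, the set of permutations of $[n] = \{1, \ldots, n\}$.
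For random matrices, the best known result is that of \citet{aldous}: with independent unit exponential entries, the expected minimum tends to $\pi^2/6$.
Gaussian entries behave differently, since the optimum is then driven by an unbounded tail.
They were studied by \citet{ms}, whose terminology we follow.

\begin{dfn}
\label{dfn:field}
Let $c = (c(i,j))_{i,j \in [n]}$ have independent standard Gaussian entries.
The \emph{Gaussian random assignment field}, its maximum and its expected maximum are
\[
	g_{n,u} = \frac{1}{\sqrt{n}} \sum_{i=1}^n c(i, u(i)) \quad (u \in \Sn), \qquad
	M_n = \max_{u \in \Sn} g_{n,u}, \qquad
	m_n = \expec(M_n).
\]
\end{dfn}

We regard matrices as points of Euclidean space, with $\ip{x}{y} = \sum_{i,j} x(i,j) y(i,j)$.
Let $a_u$ be the matrix with entries $1/\sqrt{n}$ at the positions $(i, u(i))$ and zeros elsewhere.
Then
\begin{equation}
\label{eq:geometry}
	g_{n,u} = \ip{c}{a_u} \qquad \text{and} \qquad \ip{a_u}{a_v} = 1 - d(u,v)/n,
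\end{equation}
where the Hamming distance $d(u,v)$ counts the indices $i$ with $u(i) \ne v(i)$.

The first main theorem of \citet[Theorem~2.3]{ms} is that $m_n / \sqrt{2 \log(n!)} \to 1$.
The work lies in the lower bound.
They build an assignment greedily, identify the conditional law of each selected entry, invoke the asymptotics of expected sample maxima, and sum these over the rows.
The same method was found independently by \citet{lt21} and extended to other distributions in \citet{lt22}.
\citet{cheng} instead keep only the entries above a threshold, find a perfect matching among them by the theorem of Erd\H{o}s and R\'enyi, and pass to the mean by Gaussian concentration.

Our proof, given for Theorem~\ref{thm:max}, is closest to that of \citet{cheng}, but it needs no matching theorem and no algorithm.
A good assignment does not have to exist with high probability.
Probability $e^{-2n}$ is enough, and the large entries form \emph{exactly} a permutation with at least this probability.
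The device of playing an exponentially small probability against a concentration inequality is borrowed from \citet{frieze}, who used it for independent sets in random graphs.

The second main theorem of \citet[Theorem~2.5]{ms} bounds the size of the following set.

\begin{dfn}
\label{dfn:near}
For $0 < \eps < 1$, the \emph{near maximal set} is $A_n(\eps) = \{ u \in \Sn : g_{n,u} > (1 - \eps) m_n \}$.
\end{dfn}

Their proof estimates the volume of Hamming balls through the derangement formula and leaves the probabilistic part to a general result on Gaussian fields, Theorem~12.4 of \citet{chatterjee}.
Near-maximizers can also be studied by rotating the field towards an independent copy, as in \citet{cdd} and, with sharp constants, in \citet{ota}.
That method bounds their Gaussian width.
To obtain a count, one still needs a tool such as Sudakov's minoration, followed by a covering argument.

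Our proof, given for Theorem~\ref{thm:near}, counts directly.
If $u$ is nearly optimal, then raising the entries along $u$ brings the optimal assignment close to $u$, at an explicit cost in Gaussian density.
Only few assignments are close to the optimal one, so only few can be nearly optimal.
Proposition~\ref{prop:shift} turns this into one chain of inequalities.
It uses no general theorem on near maximal sets, no minoration or covering, and no enumeration of permutations.

The shift itself is the classical Cameron--Martin formula, used in the spirit of planting arguments \citep{aco}.
Two recent papers make related use of shifts.
\citet{zadik} studies the maximizer of a shifted field, viewed as a maximum likelihood estimator, to prove the majorizing measure theorem.
\citet{shen} bounds the probability that $k$ coordinates of a Gaussian vector are near its maximum, in part by Cameron--Martin comparisons summed over disjoint events.

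Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them.
Section~\ref{sec:disc} comments on the scope of the arguments.

\section{Main results}
\label{sec:main}

Throughout, $n \ge 2$, $Z$ is a standard Gaussian variable, $y_+ = \max(y, 0)$, and
\[
	K = K_n = \sqrt{2 n \log n}.
\]
Both theorems use the standard concentration inequality for a Gaussian maximum.
Its sharp form is not needed, so we state the version given by the elementary argument of Maurey and Pisier \citep{pisier}.

\begin{lem}
\label{lem:conc}
We have $\prob(M_n \ge m_n + x) \le \exp(-2x^2/\pi^2)$ for all $x \ge 0$, and $\expec[(M_n - m_n)_+] \le 1$.
\end{lem}

The first theorem contains Theorem~2.3 of \citet{ms}.

\begin{thm}
\label{thm:max}
For $n \ge 2$, define $s_n$ by $\prob(Z > s_n) = 1/n$. Then
\[
	\sqrt{n} \, (s_n - \pi) \le \expec(M_n) \le \sqrt{2 \log(n!)}.
\]
Consequently, $\expec(M_n) / \sqrt{2 \log(n!)} \to 1$ as $n \to \infty$.
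\end{thm}

To count near-maxima, we give each assignment a weight that decays exponentially with its shortfall from the maximum.

\begin{prop}
\label{prop:shift}
For $n \ge 2$ and $t > 0$, put $Y_t = \sum_{u \in \Sn} \exp\{ -K^2 (M_n - g_{n,u}) / t \}$. Then
\[
	\expec(\log Y_t) \le 1 + t m_n + t^2/2.
\]
\end{prop}

A suitable choice of $t$ gives Theorem~2.5 of \citet{ms}, with explicit values for its two universal constants.
Here $\expec(X; B)$ is the integral of $X$ over the event $B$.

\begin{thm}
\label{thm:near}
For $n \ge 2$,
\[
	\expec\bigl( \log |A_n(\eps)| ; \, A_n(\eps) \ne \varnothing \bigr) \le
	\begin{cases}
		7 \, (n \log n)^{3/4} & \text{if } 0 < \eps \le (2 n \log n)^{-1/2}, \\
		8 \sqrt{\eps} \; n \log n & \text{if } (2 n \log n)^{-1/2} < \eps < 1.
	\end{cases}
\]
\end{thm}

In particular, the left-hand side is of smaller order than $\log(n!)$ whenever $\eps = \eps_n \to 0$.
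In the omitted case $n = 1$, it is zero.

\section{Proofs}
\label{sec:proofs}

For an $n \times n$ matrix $x$, let $F(x) = \max_{u \in \Sn} \ip{x}{a_u}$, and let $w(x)$ be the lexicographically first permutation that attains this maximum.
Thus $M_n = F(c)$.
The first proof is classical and is recalled only for completeness.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $c'$ be an independent copy of $c$.
For each $\theta$, the matrices $c_\theta = c \sin\theta + c' \cos\theta$ and $\dot{c}_\theta = c \cos\theta - c' \sin\theta$ are again independent copies of $c$.
As every $a_u$ is a unit vector, $D_\theta = \ip{\dot{c}_\theta}{a_{w(c_\theta)}}$ is standard Gaussian.
The function $\theta \mapsto F(c_\theta)$ is a maximum of finitely many sinusoids, so it is Lipschitz and its derivative, where it exists, is $D_\theta$.
Hence $F(c) - F(c') = \int_0^{\pi/2} D_\theta \, d\theta$.
For convex $\psi \ge 0$, Jensen's inequality, first in $c'$ and then in $\theta$, gives
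\[
	\expec \psi(M_n - m_n)
	\le \expec \psi\bigl( F(c) - F(c') \bigr)
	\le \frac{2}{\pi} \int_0^{\pi/2} \expec \psi(\pi D_\theta / 2) \, d\theta
	= \expec \psi(\pi Z / 2).
\]
For the first claim, take $\psi(y) = \exp\{4x(y - x)/\pi^2\}$, which is at least $1$ for $y \ge x$. The right-hand side is then $\exp(-2x^2/\pi^2)$.
For the second, take $\psi(y) = y_+$. The right-hand side is then $\sqrt{\pi/8} < 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Call an entry of $c$ large if it exceeds $s_n$.
The probability that every row and every column contains exactly one large entry is
\[
	n! \, n^{-n} \, (1 - 1/n)^{n(n-1)} \ge e^{-2n},
\]
since $n! \ge (n/e)^n$ and $(1 - 1/n)^{n-1} \ge 1/e$.
On this event, $M_n > \sqrt{n} \, s_n$.
By Lemma~\ref{lem:conc},
\[
	e^{-2n} \le \prob\bigl( M_n > \sqrt{n} \, s_n \bigr) \le \exp\bigl\{ -2 (\sqrt{n} \, s_n - m_n)_+^2 / \pi^2 \bigr\}.
\]
Thus $\sqrt{n} \, s_n - m_n \le \pi \sqrt{n}$, which is the lower bound.

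The upper bound is the usual one: take $\lambda = \sqrt{2 \log(n!)}$ in $e^{\lambda m_n} \le \expec(e^{\lambda M_n}) \le \sum_u \expec(e^{\lambda g_{n,u}}) = n! \, e^{\lambda^2/2}$.
Finally, $\log \prob(Z > x) \sim -x^2/2$ as $x \to \infty$, so $s_n \sim \sqrt{2 \log n}$.
Since $\log(n!) \sim n \log n$, the two bounds are asymptotically equivalent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
We combine three observations.
First, for any $v \in \Sn$, extending the sum to all maps $u : [n] \to [n]$ gives
\begin{equation}
\label{eq:few}
	\sum_{u \in \Sn} n^{-2 d(u,v)} \le \Bigl( 1 + \frac{n-1}{n^2} \Bigr)^n \le e.
\end{equation}
Second, the ratio of the standard Gaussian densities at $x + t a_u$ and at $x$ is $\exp(-t \ip{x}{a_u} - t^2/2)$.
So, for measurable $f \ge 0$,
\begin{equation}
\label{eq:shift}
	\expec f(c) = \expec\bigl[ f(c + t a_u) \, e^{-t g_{n,u} - t^2/2} \bigr].
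\end{equation}
Third, for the matrix $c + t a_u$, the assignment $v = w(c + t a_u)$ is at least as good as $u$.
By~\eqref{eq:geometry}, this says that $g_{n,v} + t - t \, d(u,v)/n \ge g_{n,u} + t$.
As $g_{n,v} \le M_n$, we get
\begin{equation}
\label{eq:close}
	d\bigl( u, w(c + t a_u) \bigr) \le n \, (M_n - g_{n,u}) / t.
\end{equation}
Apply \eqref{eq:few}, \eqref{eq:shift} and \eqref{eq:close} in this order, using also $g_{n,u} \le M_n$ and $2 n \log n = K^2$ in the last step:
\[
	e \ge \sum_{u \in \Sn} \expec\bigl[ n^{-2 d(u, w(c))} \bigr]
	= \sum_{u \in \Sn} \expec\bigl[ n^{-2 d(u, w(c + t a_u))} \, e^{-t g_{n,u} - t^2/2} \bigr]
	\ge \expec\bigl[ Y_t \, e^{-t M_n - t^2/2} \bigr].
\]
Since $1 \le Y_t \le n!$, the variable $\log Y_t$ is integrable.
Taking logarithms, Jensen's inequality yields $1 \ge \expec(\log Y_t) - t m_n - t^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
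The upper bound in Theorem~\ref{thm:max} gives $m_n \le K$.
Hence every $u \in A_n(\eps)$ satisfies $M_n - g_{n,u} \le \eps K + (M_n - m_n)_+$.
Keeping only these terms in $Y_t$, we find that, when $A_n(\eps) \ne \varnothing$,
\[
	\log |A_n(\eps)| \le \log Y_t + \frac{K^2}{t} \bigl\{ \eps K + (M_n - m_n)_+ \bigr\}.
\]
The right-hand side is always non-negative, so Proposition~\ref{prop:shift} and Lemma~\ref{lem:conc} give
\[
	\expec\bigl( \log |A_n(\eps)| ; \, A_n(\eps) \ne \varnothing \bigr)
	\le 1 + tK + \frac{t^2}{2} + \frac{K^2}{t} (\eps K + 1).
\]
Put $\eta = \max(\eps, 1/K) < 1$ and $t = K \sqrt{\eta}$, and note that $K^2 \sqrt{\eta} \ge K^{3/2} \ge (4 \log 2)^{3/4} > 2$.
The four terms on the right are at most $\frac12$, $1$, $\frac12$ and $2$ times $K^2 \sqrt{\eta}$, respectively.
Their sum is therefore at most $4 K^2 \sqrt{\eta} = 8 \sqrt{\eta} \; n \log n$.
For $\eps > 1/K$, this is the stated bound.
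For $\eps \le 1/K$, it equals $2^{11/4} (n \log n)^{3/4} \le 7 \, (n \log n)^{3/4}$.
\end{proof}

\section{Discussion}
\label{sec:disc}

The larger saving is in Theorem~\ref{thm:near}, where three elementary observations take the place of both Chatterjee's theorem and the derangement estimates.
That proof never uses the fact that assignments are bijections.
The same bound therefore holds if $\Sn$ is replaced, in Definitions~\ref{dfn:field} and~\ref{dfn:near}, by any non-empty family of maps from $[n]$ to $[n]$.

For Theorem~\ref{thm:max}, the greedy proof was already elementary.
The present one replaces its recursion, conditioning and summation of expected extremes by one exact probability and one application of Lemma~\ref{lem:conc}, which the second theorem needs anyway.
The greedy method keeps the advantage of applying to entries with heavier tails \citep{lt22}.
\citet{ms} also deduce $\var(M_n) \to 0$ from the limit in Theorem~\ref{thm:max}, by means of Theorem~8.1 of \citet{chatterjee}. We have not changed that step.

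Finally, the factor $\sqrt{\eps}$ in Theorem~\ref{thm:near} is not sharp when $\eps \in (0,1)$ is fixed and $n \to \infty$.
Indeed, Jensen's inequality, the Gaussian tail bound and Theorem~\ref{thm:max} give
\[
	\expec \log\bigl( 1 + |A_n(\eps)| \bigr)
	\le \log\bigl( 1 + n! \, e^{-(1-\eps)^2 m_n^2 / 2} \bigr)
	= \bigl( 2\eps - \eps^2 + o(1) \bigr) \log(n!).
\]
What is the true order of the left-hand side when $\eps$ is of order $(n \log n)^{-1/2}$?
The shift argument provides only an upper bound.

\end{document}
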